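# FALSE VALLEYS OF THE LEAST SQUARES LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem (LCP) with data $(M,q)$, solvable or not, can be regularized by minimizing a norm of its natural residual. A false valley of this objective is a connected component of a lower level set that contains no global minimizer. When $I-M$ is nonsingular, as can be arranged by scaling the data, it is shown that the 2-norm of the residual is free of false valleys for all $q$ if and only if the LCP has the same number $k$ of solutions for almost every feasible $q$. No assumption is made on the principal minors of $M$. Under this counting condition, and for any norm, every point is joined to a global minimizer by a polygonal path on which the objective does not increase. For a $Q_0$ matrix that violates the condition, every residual equivalent to the natural one has false valleys for an open set of solvable problems. The number $k$ is always a power of two, and it equals one exactly for the class $P_0\cap Q_0$. Deciding the condition for rational matrices is co-NP-complete.

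**Key words.** Ill-posed linear complementarity, least squares, natural residual, local minima, number of solutions

**AMS subject classifications.** 90C33, 90C26

## 1. Introduction

This paper concerns the linear complementarity problem (LCP) [2]

$$0\le x\perp Mx+q\ge 0, \tag{1}$$

where $M\in R^{n\times n}$, $q\in R^n$, and a solution need not exist. In response to Pang's request for a least squares formulation of (1), Mangasarian [6] proposed minimizing a norm of the natural residual:

$$\min_x\ \|r_q(x)\|,\qquad r_q(x):=\min\{x,\,Mx+q\}. \tag{2}$$

The minimum is always attained, and it is zero exactly when (1) is solvable. For $M\in Q_0$ and the 1-norm, he showed that its value is given by a linear program. The objective of (2), however, can be nonconvex even for $n=1$. A linear least squares problem can be solved by going downhill from any starting point, and our purpose is to determine the matrices for which (2) keeps this property.

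By a *false valley* of a function $\theta$ we mean a connected component of a level set $\{x\mid\theta(x)\le c\}$ that contains no global minimizer. This is the notion of a spurious valley in [14]. We call $q$ *feasible* if $x\ge0$, $Mx+q\ge0$ has a solution. We say that $M$ has *constant multiplicity* $k$ if (1) has exactly $k$ solutions for almost every feasible $q$.

Our main result (Theorem 3.3) is that, when $I-M$ is nonsingular or $M\in Q_0$,

$$\|r_q\|_2\text{ has no false valley for any }q\iff M\text{ has constant multiplicity}. \tag{3}$$

The implication from right to left holds for every matrix and every norm. Nonsingularity of $I-M$ can always be obtained by multiplying $(M,q)$ by a positive number, which does not change (1). Within $Q_0$, a failure of the counting condition cannot be repaired by passing to an equivalent residual (Theorem 3.2).

Section 4 shows that $k$ is a power of two, and that $k=1$ exactly for $P_0\cap Q_0$. For nonsingular $I-M$, it also identifies the matrices for which every local minimizer of $\|r_q\|_2$ is global for all $q$. These results are collected in Table 1. Section 5 shows that a failure of constant multiplicity always has a short certificate.

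The equivalence (3) is special to complementarity. Consider the piecewise linear function $f$ of one variable that takes the values $0,1,0,2,1,2$ at consecutive breakpoints and is constant beyond them. It takes almost every value in its range three times. Yet $|f-3/2|$ has a false valley, because two solutions disappear at the level where two others appear. The main step of our proof (Lemma 2.1) is that the solutions of an LCP cannot cancel in this way along a whole hyperplane. A second argument (Theorem 3.1) excludes families of solutions that exist only for exceptional $q$ and are therefore missed by the count.

Murty [9] proved that a number of solutions that is constant on all of $R^n$ must be one. Stone [11] studied matrices with the same finite number of solutions for *every* $q$ interior to the solvable set, a requirement that excludes many positive semidefinite matrices. Two parts of our class have been studied before.

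* The class $P_0\cap Q_0$ was characterized by Aganagić and Cottle [1]. It is also the setting of questions of Stone [10] and of Jones and Gowda [5] on uniqueness and connectedness, which correspond to our case $k=1$.
* For nondegenerate matrices, our condition reduces to the sign test that Murthy, Parthasarathy and Sriparna [8] used for Lipschitzian $Q_0$ matrices.

The matrix $-ee^T$, $n\ge2$, belongs to neither part and has constant multiplicity two. So does its direct sum with any positive semidefinite matrix.

The usual results on merit functions give sufficient conditions for reaching a zero residual. For example, if $M\in P_0$, every stationary point of the squared Fischer–Burmeister residual solves (1) [4], so an unsolvable problem has no stationary point at all. The recent treatment of complementarity constrained least squares in [15] likewise leaves global optimality in the inconsistent case aside.

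We use the following notation. For $z\in R^n$, $z_+:=\max\{z,0\}$ and $z_-:=(-z)_+$. The unit vectors are $e^i$, and $e$ is the vector of ones. Orthants are closed, and "component" means connected component. "Almost every" means outside a finite union of proper affine subspaces. The Lebesgue sense gives the same definition of constant multiplicity. A matrix is in $Q_0$ if (1) is solvable for all feasible $q$, and in $Q$ if (1) is solvable for all $q$. It is in $P_0$ if its principal minors are nonnegative, and is *nondegenerate* if they are nonzero.

## 2. Solutions over a Hyperplane

We work with *orthant maps*

$$\Gamma(z):=\sum_{i=1}^n\big((z_i)_+\,a^i+(z_i)_-\,b^i\big),\qquad a^i,b^i\in R^n. \tag{4}$$

The vectors $a^i,b^i$ are the *generators*, and $K$ denotes the convex cone they generate. The index $i$ is *linear* if $b^i=-a^i$. On each orthant, $\Gamma$ is a linear map that uses one generator from each pair. The *span* of the orthant is the span of these generators, and the orthant is *regular* if its span is $R^n$.

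The LCP corresponds to $a^i=-Me^i$, $b^i=e^i$, that is, to $\Gamma(z)=z_--Mz_+$. Its solutions are the vectors $z_+$ with $z$ in the *fiber* $\Gamma^{-1}(q)$, and $K$ is the set of feasible $q$. Thus $M\in Q_0$ if and only if $\Gamma(R^n)$ is convex. Any orthant map with a regular orthant takes the LCP form after a change of signs of the variables and a change of basis in the range. The matrices obtained in this way from $M$ are its principal pivot transforms.

A *flat* is a subspace spanned by a set of generators. A point $p$ of a subspace $L$ is *generic in $L$* if every flat containing $p$ contains $L$. Almost every point of $L$ is generic. If $p$ is generic in $R^n$, its preimages are interior to regular orthants, and their number $N(p)$ is finite and locally constant. Constant multiplicity means that $N=k$ at the generic points of $K$. For an LCP it implies $k\ge1$, and hence $M\in Q_0$, because $\Gamma(R^n)$ is closed.

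Now let $p$ be generic in a hyperplane $H=\{p\mid\eta^Tp=0\}$, and let $\Gamma(z)=p$. The generators with positive coefficients in (4) span $H$ or $R^n$. There are therefore three possibilities.

(i) The point $z$ is interior to a regular orthant, and is isolated in the fiber.

(ii) The point $z$ is interior to an orthant with span $H$. The fiber meets this orthant in a segment or ray, called an *edge*, which is parallel to the null line of the linear map on the orthant.

(iii) The point $z$ is a *vertex*: exactly one component $z_i$ is zero, and the other $n-1$ generators in use form a basis of $H$. Consider either of the two orthants containing $z$. If its $i$th generator lies in $H$, an edge leads from $z$ into its interior. Otherwise the orthant is regular, and we call it an *exit*. The exit is positive or negative according to the side of $H$ on which that generator lies.

Each component of the fiber is thus a point or a polygonal curve, and has at most two exits. An exit supplies one preimage to the points near $p$ on its own side of $H$, and none to those on the other side. Hence

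$$\text{jump of }N\text{ across }H\text{ at }p=\#\{\text{positive exits}\}-\#\{\text{negative exits}\}. \tag{5}$$

We call $H$ *balanced* if (5) is zero at all generic points of $H$. Since (5) is locally constant there, it suffices to check a dense set.

Two generic points of an open convex set can, after a small perturbation, be joined by a segment that avoids any given finite family of affine subspaces of codimension at least two. Also $N=0$ outside $K$. It follows that an orthant map with a regular orthant has constant multiplicity if and only if

$$\text{every hyperplane that meets the interior of }K\text{ is balanced}. \tag{6}$$

**LEMMA 2.1. (No cancellation)** *Let $H$ be balanced for an orthant map $\Gamma$. The following hold for almost every $p\in H$.*

*a) Each component of $\Gamma^{-1}(p)$ that has an exit has one positive and one negative exit.*

*b) If these components are directed from the negative to the positive exit, the direction of an edge depends only on its orthant, and not on $p$.*

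*Proof.* Suppose first that both generators of some index $i$ lie off $H$. This is the classical situation of proper and reflecting facets [2, Chapter 6]. There are no edges, every vertex has $z_i=0$, and its two exits have the signs of $\eta^Ta^i$ and $\eta^Tb^i$. If a vertex exists, balance forces these signs to be opposite.

Suppose then that every pair has a generator in $H$, and let $J$ be the set of indices that have only one. If $J$ is empty, there are no exits. Otherwise we use induction on the number of nonlinear indices, noting that all indices in $J$ are nonlinear.

Change signs of variables so that $a^j\in H$ for $j\in J$, and let $\sigma_j$ be the sign of $\eta^Tb^j$. Let $\Phi:R^n\to H$ be obtained from $\Gamma$ by replacing $b^j$ with $-a^j$ for $j\in J$. Choose a unit coordinate vector $\nu\notin H$ and define

$$\varphi(z):=\sum_{j\in J}\sigma_jz_j,\qquad \Gamma'(z):=\Phi(z)+\varphi(z)\nu. \tag{7}$$

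Then $\Gamma'$ is an orthant map with fewer nonlinear indices than $\Gamma$.

For $p$ generic in $H$, the set $\Lambda_p:=\Phi^{-1}(p)$ consists of finitely many edges, two at each vertex. The edges and vertices of $\Gamma^{-1}(p)$ make up the part of $\Lambda_p$ where $z_J\ge0$. The exits occur at the points of this part with $z_j=0$, $j\in J$, and have sign $\sigma_j$.

Since $\Phi$ is linear in $z_J$, replacing $p$ by $p-\sum_{j\in J}\tau_ja^j$ merely translates $\Lambda_p$. Balance therefore gives, for almost every $\tau\in R^J$,

$$S(\tau):=\sum_{j\in J}\sigma_j\,\#\{z\in\Lambda_p\mid z_J\ge\tau,\ z_j=\tau_j\}=0. \tag{8}$$

*Step 1: The edges are monotone.* Parametrize each edge $E$ of $\Lambda_p$ affinely by $s$. Let $d\in R^J$ be the derivative of $z_J$ along $E$, and put $\hat d_j:=\sigma_j|d_j|$. Call $E$ *moving* if $d\ne0$.

Let $\psi$ be a smooth function on $R^J$ with compact support. Multiply (8) by the mixed derivative of $\psi$ taken once in each variable, and integrate over $\tau$. In the $j$th term, integrate first over $\tau_i\le z_i$, $i\ne j$, and then substitute $\tau_j=z_j(s)$. This gives

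$$\sum_E\int_E\nabla\psi(z_J(s))^T\hat d\;ds=0. \tag{9}$$

The projection of a moving edge to $R^J$ contains a point near which all projected moving edges lie on one line. Parametrize the edges on this line so that they have the same $d$, and hence the same $\hat d$. In (9) take $\psi=\lambda\chi$, where $\lambda$ is an affine function vanishing on the line and $\chi\ge0$ is a bump function at the chosen point. We obtain $\nabla\lambda^T\hat d=0$ for every such $\lambda$. Thus $\hat d$ is parallel to $d$, and so $\hat d=\pm d$.

Direct each moving edge so that $d=\hat d$. Along it every $\sigma_jz_j$ is nondecreasing, and $\varphi$ is increasing. This direction depends only on the orthant.

*Step 2: The edges fit together.* Each integral in (9) is now the difference of the values of $\psi$ at the two ends of a projected edge, with an end at infinity contributing zero. Hence, at each point of $R^J$, as many projected moving edges begin as end. The number of points of $\Lambda_p$ with $\varphi=c$ is therefore the same for all but finitely many $c$. These points are the preimages of $p+c\nu$ under $\Gamma'$. Since this holds for every generic $p\in H$, every hyperplane not containing $\nu$ is balanced for $\Gamma'$.

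For almost every $p\in H$, the line $p+R\nu$ meets the proper flats of $\Gamma'$ only at generic points of such hyperplanes, and only at points where the induction hypothesis applies. Fix such a $p$, and take a component of $\Lambda_p$ that has a moving edge. Any maximal connected piece of it that contains a vertex and on which $\varphi$ is constant is a component of a fiber of $\Gamma'$. The exits of this piece for $\Gamma'$ are the orthants of the adjacent moving edges. By a) for $\Gamma'$, there are two such edges, one leading to larger and one to smaller values of $\varphi$.

Our component is consequently a curve, infinite in both directions and beginning and ending with moving rays, along which every $\sigma_jz_j$ is nondecreasing. By b) for $\Gamma'$, the direction of a nonmoving edge of this curve also depends only on its orthant. Components of $\Lambda_p$ with no moving edge carry no exit of $\Gamma$.

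*Step 3: No curve escapes to infinity.* Each curve found in Step 2 meets $\{z_J\ge0\}$ in an interval. A first point of this interval carries a positive exit, and a last point carries a negative exit. The same reasoning applies to $\{z_J\ge\tau\}$. So, for almost every $\tau$, $S(\tau)$ is the number of final rays that eventually lie in $\{z_J\ge\tau\}$ minus the number of initial rays that do.

Suppose a final ray eventually lies in $\{z_J\ge0\}$. Since it is moving, $z_i\to+\infty$ along it for some $i$ with $\sigma_i=1$. On every initial ray, $z_i$ is bounded above. Hence $S(\tau)>0$ when $\tau_i$ is large and the other components of $\tau$ are negative. This contradicts (8). Initial rays are excluded symmetrically.

Every nonempty interval thus has both ends, which proves a). The directions found in Steps 1 and 2, reversed, prove b). $\square$

## 3. The Least Squares Problem

We first describe the fibers near a given one. Fix $p$, and take an open ball $B$ about $p$ so small that the image of a face of an orthant meets $B$ only if it contains $p$. For a component $C$ of $\Gamma^{-1}(p)$, define

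$$U_C:=\Gamma^{-1}(B)\cap\bigcup\{O\mid O\text{ is an orthant meeting }C\}.$$

An orthant meets a fiber in a convex set, so it meets at most one component. If two orthants share a point of $\Gamma^{-1}(B)$, their common face meets $\Gamma^{-1}(p)$. The finitely many sets $U_C$ therefore partition $\Gamma^{-1}(B)$. They are relatively closed, and hence open. Every orthant that meets $U_C$ meets $C$.

**THEOREM 3.1. (Lifting of segments)** *Let the orthant map $\Gamma$ have a regular orthant and constant multiplicity $k$. Then every fiber has at most $k$ components, and each of them meets a regular orthant. For any $z^0\in R^n$ and $p^1\in K$ there is a polygonal path $(z(t),s(t))$, starting at $(z^0,0)$, on which $s$ is nondecreasing and reaches $1$, and*

$$\Gamma(z(t))=(1-s(t))\,\Gamma(z^0)+s(t)\,p^1. \tag{10}$$

*If all orthants are regular, $s$ can be taken strictly increasing.*

*Proof.* Assume without loss of generality that $b^1,\dots,b^n$ are independent. Call a component $C$ of $\Gamma^{-1}(p)$ *free* if, for every $p^1\in K$, the image of some orthant meeting $C$ contains $p+\epsilon(p^1-p)$ for some $\epsilon>0$. We show that all components are free.

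Suppose first that $C$ meets a regular orthant. The number of preimages in $U_C$ is then positive at some generic point of $B\cap K$. By (6) and Lemma 2.1a), this number has no jump at almost every point of any hyperplane within $B\cap\operatorname{int}K$. It is therefore positive at all generic points of $B\cap K$. Since images of orthants are closed, $C$ is free.

Suppose now that some component is not free. Among all such components of all fibers, choose $C$ so that

$$W(C):=\{i\mid z_i<0\text{ throughout }C\}$$

has as many elements as possible. No orthant meeting $C$ is regular. Let $O$ be one whose span $L$ has the largest dimension, and choose $p'\in B\cap\Gamma(O)$ generic in $L$. Let $C'$ be the component of $\Gamma^{-1}(p')$ that meets $O$.

Every orthant meeting $C'$ also meets $C$. Its span contains $p'$, hence contains $L$, and hence equals $L$. Thus $C'$ is not free, and $W(C')\supseteq W(C)$. Replacing $C$ by $C'$, we may assume that all orthants meeting $C$ have the same span $L\ne R^n$.

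Choose $j$ with $b^j\notin L$. Then $z_j>0$ on $C$. As $C$ is a finite union of polyhedra, $z_j$ attains a minimum $\mu>0$ on it. Form the set $Z$ by taking the points of $C$ with $z_j=\mu$ and changing their $j$th component to $-1$. This set lies in the fiber of

$$\tilde p:=p-\mu a^j+b^j.$$

Let $\tilde O$ be an orthant meeting $Z$. Reversing its $j$th sign gives an orthant $O$ meeting $C$. So $a^j$ lies in $L$, as do all generators of $\tilde O$ other than $b^j$. Suppose that

$$z\in\tilde O,\qquad\Gamma(z)=\tilde p+\epsilon a^j,\qquad 0\le\epsilon\le\mu.$$

Reducing modulo $L$ gives $z_j=-1$. Changing $z_j$ to $\mu-\epsilon$ then gives a point of $O\cap\Gamma^{-1}(p)\subseteq C$. By the minimality of $\mu$, we have $\epsilon=0$ and $z\in Z$.

This shows that $Z$ is a union of components of $\Gamma^{-1}(\tilde p)$. It also shows that each of them fails to be free, with $p^1=\tilde p+a^j\in K$. For each of them the set $W$ contains $W(C)\cup\{j\}$, contrary to the choice of $C$. Hence all components are free.

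Take $p^1\in K$ generic. For small $\epsilon>0$, the point $p+\epsilon(p^1-p)$ is generic and has a preimage in every $U_C$. This proves the first assertion of the theorem.

To construct the path, suppose it has reached $(z,s)$ with $s<1$. Move within the component of $z$ to an orthant whose image contains a further piece of the segment (10). Then move linearly in that orthant to the largest value of $s\le1$ that it permits. No orthant is used twice for such an advance, so the construction is finite. If all orthants are regular, components are points and only advances occur. $\square$

The connection with (2) is the following. For given $x$, put $z=x-Mx-q$ and $r=r_q(x)$. Then

$$x=z_++r,\qquad\Gamma(z)=q+(M-I)r. \tag{11}$$

Conversely, if $(z,r)$ satisfies the second equation, then $x:=z_++r$ has $Mx+q=z_-+r$, and so $r_q(x)=r$.

We treat the negative side first, for a general residual $\rho$ satisfying

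$$c_1\|r_q(x)\|_2\le\rho(x,q)\le c_2\|r_q(x)\|_2\quad\text{for all }x,q, \tag{12}$$

with constants $c_1,c_2>0$. This covers every norm of $r_q$, including the 1-norm of [6], and the Fischer–Burmeister residual [12].

**THEOREM 3.2. (False valleys for $Q_0$)** *Let $M\in Q_0$ fail to have constant multiplicity, and let $\rho$ satisfy (12). For all $q$ in some nonempty open set, the LCP (1) is solvable and $\rho(\cdot,q)$ has a false valley.*

*Proof.* The function $N$ jumps at some point $p\in\operatorname{int}K$ that is generic in a hyperplane $H$. With a suitable sign of the normal $\eta$, some component $C$ of $\Gamma^{-1}(p)$ has more positive than negative exits. Having at most two exits, it has no negative one. Hence $\eta^T\Gamma\ge0$ on $U_C$. We may take $B\subseteq K$.

We have $\eta^T(M-I)\ne0$. Otherwise $\eta^Ta^i=-\eta^Tb^i$ for all $i$, and the exits at each vertex would cancel. Choose $z^0\in C$ and a small $r^0$ with $\eta^T(M-I)r^0>0$, and put

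$$q^0:=p-(M-I)r^0,\qquad x^0:=z^0_++r^0.$$

If $r^0$ is small enough, then for all $q$ near $q^0$ we have $\eta^Tq<0$ and $x^0-Mx^0-q\in U_C$, and

$$q+(M-I)r\in B\quad\text{whenever}\quad\|r\|_2\le(c_2/c_1)\|r_q(x^0)\|_2.$$

In particular $q\in K$, so (1) is solvable. By (11) and (12), the map $x\mapsto z$ sends the level set $\{x\mid\rho(x,q)\le\rho(x^0,q)\}$ into $\Gamma^{-1}(B)$. It therefore sends the component containing $x^0$ into $U_C$. This component contains no solution, since a solution has $\Gamma(z)=q$ and $\eta^Tq<0$. $\square$

**THEOREM 3.3. (Characterization of the absence of false valleys)** *Consider the following statements about $M\in R^{n\times n}$.*

*a) $M$ has constant multiplicity.*

*b) For every norm and all $q,x^0\in R^n$, there is a polygonal path from $x^0$ to a global minimizer of (2) on which $r_q$ moves along a segment and $\|r_q\|$ does not increase.*

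*c) For every $q$, $\|r_q\|_2$ has no false valley.*

*d) For a dense set of $q$, $\|r_q\|_2$ has no false valley.*

*Then a) $\Rightarrow$ b) $\Rightarrow$ c) $\Rightarrow$ d). If $I-M$ is nonsingular or $M\in Q_0$, all four are equivalent. If a) holds with multiplicity $k$, every level set of (2) has at most $k$ components.*

*Proof.* Assume a). By (11), the range of $r_q$ is the convex polyhedron $\{r\mid q+(M-I)r\in K\}$. Let $\bar r$ be a point of least norm in it. Apply Theorem 3.1 with $z^0=x^0-Mx^0-q$ and $p^1=q+(M-I)\bar r$, and define

$$r(t):=(1-s(t))\,r_q(x^0)+s(t)\,\bar r,\qquad x(t):=z(t)_++r(t). \tag{13}$$

By (11), $r_q(x(t))=r(t)$. Its norm is a convex function of $s\in[0,1]$ that is least at $s=1$, so it does not increase. This proves b). All these paths end in $\{x\mid r_q(x)=\bar r\}$, which is homeomorphic to $\Gamma^{-1}(p^1)$. This gives the bound on the number of components. Clearly b) implies c), and c) implies d).

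Suppose a) fails. If $M\in Q_0$, then d) fails by Theorem 3.2. Otherwise let $I-M$ be nonsingular, and put

$$T:=(M-I)^{-1}\Gamma(R^n),\qquad c:=(M-I)^{-1}q. \tag{14}$$

The range of $r_q$ is $T-c$, and $T$ is a nonconvex finite union of polyhedral cones.

Motzkin's theorem [7] states that a closed subset of $R^n$ is convex if every point has a unique Euclidean nearest point in it. So some $c^0$ has two nearest points $t^1,t^2$ in $T$. It has only finitely many, so there is a closed ball $D$ about $t^2$ that contains no other. Consider the inequalities

$$\operatorname{dist}(c,T\cap\partial D)>\|c-t^2\|_2,\qquad\operatorname{dist}(c,T\cap D)>\|c-t^1\|_2.$$

The first holds near $c^0$. The second holds when $c^0$ is moved slightly toward $t^1$, which then becomes the unique nearest point. Both therefore hold on a nonempty open set of $c$.

For such $c$, take $x^0$ with $c+r_q(x^0)=t^2$, and consider the component of $x^0$ in the level set of height $\|c-t^2\|_2$. By the first inequality, $c+r_q$ maps this component into $D$. By the second, it is a false valley. $\square$

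The restriction in the converse is needed. The matrix $\begin{bmatrix}0&1\\0&1\end{bmatrix}$ is not in $Q_0$, as $q=(-1,0)$ shows. Yet moving $x_1$ to zero never increases $\|r_q\|_2$, and the function of $x_2$ that remains is convex.

## 4. Matrices of Constant Multiplicity

We next determine the possible values of $k$. The proof uses the standard orientation of piecewise linear paths by cofactors [3].

**THEOREM 4.1. (The multiplicity)** *a) $M$ has constant multiplicity one if and only if $M\in P_0\cap Q_0$.*

*b) If $M$ has constant multiplicity and every $q$ is feasible, the multiplicity is one.*

*c) Every constant multiplicity is a power of two, and every power of two occurs.*

*Proof.* If $M\in P_0$ and $\epsilon>0$, every LCP with matrix $M+\epsilon I$ has a unique solution [2]. Preimages of a generic point persist under small changes of $M$, so $N\le1$. Hence matrices in $P_0\cap Q_0$ have multiplicity one. To finish a) and b), we let $M\notin P_0$ have constant multiplicity $k$, and show that $k\ge2$ and $K\ne R^n$.

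Let $A_O$ be the matrix of $\Gamma$ on the orthant $O$. Up to a common sign, the numbers $\det A_O$ are the principal minors of $M$, the empty minor being $1$. Choose two orthants with determinants of opposite signs that differ in a smallest set $\alpha$ of indices. After a principal pivot, we may assume that $\det M_{\alpha\alpha}<0$ and that all proper nonempty principal minors of $M_{\alpha\alpha}$ vanish.

A shortest directed cycle in the graph of nonzero entries of $M_{\alpha\alpha}$ has no chords, so its principal minor is nonzero. The cycle therefore covers $\alpha$. After renumbering, $\alpha=\{1,\dots,\ell\}$, and the nonzero entries of $M_{\alpha\alpha}$ are exactly those in positions $(1,2),(2,3),\dots,(\ell,1)$.

We claim that the rows of $M$ indexed by $\alpha$ are nonpositive. If not, we may assume that row $1$ has a positive entry. Then $H=\{p\mid p_1=0\}$ has generators strictly on both sides, and is balanced by (6). Starting from the nonpositive orthant, reverse the signs of the indices $1,\ell,\ell-1,\dots,2$ in turn. By the cyclic pattern, each intermediate orthant in this list has span $H$, and the generators common to two consecutive orthants form a basis of $H$.

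Put $\xi_O:=(\operatorname{adj}A_O)e^1$, so that $A_O\xi_O=(\det A_O)e^1$. Consider a component over a generic $p\in H$ with exits of both signs. It extends to an arc in $\Gamma^{-1}(p+Re^1)$ that arrives through the negative exit and leaves through the positive one. In each orthant $O$, this arc has direction $\varepsilon\xi_O$ with $\varepsilon=\pm1$.

Where the arc crosses $z_i=0$, the two vectors $\xi_O$ have the same nonzero $i$th component, because this cofactor does not involve column $i$. So $\varepsilon$ is constant along the arc. In both exits the image of the arc moves in the direction $e^1$, so $\varepsilon$ is the sign of $\det A_O$ there. By Lemma 2.1b), on orthants with span $H$ the sign $\varepsilon$ also depends only on the orthant.

By Theorem 3.1 and Lemma 2.1a), such an arc passes through the common facet of any two consecutive orthants in our list. The first and last orthants therefore have determinants of the same sign. This contradiction proves the claim.

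It follows that $q_1\ge0$ for every feasible $q$. Moreover, if $q_\alpha>0$ and the other components of $q$ are large, (1) has both the solution $0$ and a solution with support $\alpha$. Hence $k\ge2$, and a) and b) are proved.

We prove c) for orthant maps with a regular orthant, by induction on $n$. If $n=0$ or $K=R^n$, then $k=1$. Otherwise let $H$ be the span of a facet of $K$. By (5), there are exactly $k$ exits over almost every point of $K\cap H$. Let $J$ be the set of indices with exactly one generator in $H$, and call that generator $a^j$.

Suppose some index has both generators off $H$. Since vertices exist, this index is unique, and the $a^j$, $j\in J$, are independent. Each vertex has two exits, so there are $k/2$ vertices. The pairs lying in $H$ define an orthant map of order $n-1-|J|$ into $H/\operatorname{span}\{a^j\mid j\in J\}$, whose cone is the image of $K\cap H$. For almost every point of this cone, choose a generic representative $p$ that includes a large positive multiple of each $a^j$. The preimages of the point then correspond bijectively to the vertices over $p$. So the new map has constant multiplicity $k/2$.

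Suppose there is no such index, and write $J=\{1,\dots,m\}$. The exits over $p$ correspond to the preimages with $z_J$ on the boundary of $R^m_+$. The map

$$(u_2,\dots,u_m)\mapsto\sum_{j=2}^m\big((u_j)_+e^j+(u_j)_-(e^1+\dots+e^{j-1})\big)$$

is a bijection onto this boundary, with inverse $u_j=z_j-\min_{i<j}z_i$. Replace the pairs indexed by $J$ with the pairs $(a^j,\ a^1+\dots+a^{j-1})$, $j=2,\dots,m$. The result is an orthant map of order $n-1$ into $H$ with constant multiplicity $k$.

In both cases $k$ is a power of two by induction. Finally, $-I$ of order $j$ has multiplicity $2^j$. $\square$

The paths in Theorem 3.3 may have level stretches, and these can contain nonglobal local minimizers. This happens already for $n=1$, $M=0$, $q=1$. The next theorem determines when it does not.

**THEOREM 4.2. (Local minimizers)** *Let $I-M$ be nonsingular. The following are equivalent.*

*a) For every $q$, every local minimizer of $\|r_q\|_2$ is global.*

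*b) $M$ is nondegenerate and has constant multiplicity.*

*c) $M$ is nondegenerate, and in each of its principal pivot transforms every row with a negative diagonal entry is nonpositive.*

*Proof.* Under b), $s$ is strictly increasing in (13). If $x^0$ is not a global minimizer, convexity gives $\|r(t)\|_2<\|r_q(x^0)\|_2$ for all $t>0$. This proves a).

Assume a). A component of a level set is relatively open in that level set. It is also a finite union of level sets of the restrictions of $\|r_q\|_2$ to polyhedra on which $r_q$ is affine. The minimum over the component is therefore attained, at a local minimizer. So there are no false valleys, and $M$ has constant multiplicity. In particular, the set $T$ of (14) is convex.

Suppose some orthant has span $L\ne R^n$. Take $z^0$ in its interior, put $t^0:=(M-I)^{-1}\Gamma(z^0)$, and choose $v\ne0$ orthogonal to $(M-I)^{-1}L$. For each of $c=t^0\pm v$, the point $x$ corresponding to $z^0$ in (11) is a local minimizer, and hence a global one. Thus $t^0$ is the projection of both $t^0+v$ and $t^0-v$ on $T$. This forces $T$ into a hyperplane, which is impossible. Hence b) holds.

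Finally, let $M$ be nondegenerate. A hyperplane with an exit has the form $\{p\mid p_i=0\}$ in the coordinates of some principal pivot transform $\bar M$. Both generators of index $i$ lie off it. It is unbalanced exactly when $\bar M_{ii}<0$, and it misses the interior of $K$ exactly when row $i$ of $\bar M$ is nonpositive. By (6), b) and c) are equivalent. $\square$

Table 1 combines Theorems 3.3, 4.1 and 4.2. For its second row, note that connected level sets exclude false valleys, and that the zero level set has $k$ points for generic feasible $q$.

**Table 1.** Necessary and Sufficient Conditions When $I-M$ Is Nonsingular

| Property of $\Vert r_q\Vert_2$ for all $q$ | Condition on $M$ |
|---|---|
| No false valley | Constant multiplicity |
| All level sets connected | $P_0\cap Q_0$ |
| No false valley, and minimum zero | $P_0\cap Q$ |
| Every local minimizer global | Nondegenerate, of constant multiplicity |

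## 5. Recognizing Constant Multiplicity

The definition of constant multiplicity compares numbers of solutions that may be exponentially large. The proof of Lemma 2.1 replaces this comparison by sign tests.

**THEOREM 5.1. (Complexity of recognition)** *Deciding whether a rational matrix has constant multiplicity is co-NP-complete.*

*Proof.* By (6), a failure is witnessed by an unbalanced hyperplane $H$ with generators strictly on both sides. An unbalanced hyperplane has an exit, so it is specified by $n-1$ generators. It remains to certify that $H$ is unbalanced.

If some pair lies off $H$, then $H$ is unbalanced exactly when both generators of this pair are on the same side and one generator from each other pair can be chosen to form a basis of $H$.

Otherwise use the notation of Lemma 2.1. We claim that $H$ is unbalanced exactly when $J\ne\emptyset$ and one of the following holds.

(i) Some orthant $O$ with span $H$ has a null vector $d$ of $A_O$ with $\sigma_id_i>0>\sigma_jd_j$ for some $i,j\in J$.

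(ii) Some hyperplane not containing $\nu$ is unbalanced for the map $\Gamma'$ of (7).

(iii) Some orthant $O$ with span $H$ has a null vector $d\in O$ of $A_O$ with $d_J\ne0$.

If $H$ is balanced, Steps 1, 2 and 3 exclude (i), (ii) and (iii) respectively. Conversely, suppose all three fail. The failure of (i) makes every edge of $\Lambda_p$ monotone, since the linear pieces of $\Phi$ do not depend on the signs of $z_J$. The failure of (ii) lets these edges fit together as in Step 2. The failure of (iii) gives each resulting interval in $\{z_J\ge0\}$ both ends. So $H$ is balanced.

Conditions (i) and (iii) are checked by linear algebra once $O$ is given. Condition (ii) is certified recursively, at most $n$ times. Up to signs, each recursion changes a generator by at most a unit vector, so all numbers keep polynomial size. The problem is therefore in co-NP.

For hardness, associate with $M$ the matrix

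$$\hat M:=\begin{bmatrix}M&I\\-I&0\end{bmatrix}.$$

The LCP with data $(\hat M,(q,u))$ is feasible exactly when $u\ge0$. It then expresses a variational inequality on the box $[0,u]$, which is solvable by Brouwer's theorem. So $\hat M\in Q_0$. For $q>0$ and sufficiently small $u>0$, the only solution is zero. By Theorem 4.1a), $\hat M$ therefore has constant multiplicity if and only if $\hat M\in P_0$.

Every principal minor of $\hat M$ is zero, one, or a principal minor of $M$, and all principal minors of $M$ occur. Hence $\hat M\in P_0$ if and only if $M\in P_0$. Recognizing $P_0$ matrices is co-NP-complete [13]. $\square$

## 6. Conclusion

When $I-M$ is nonsingular or $M\in Q_0$, the least squares regularization of the LCP is free of false valleys for all $q$ exactly when almost all feasible problems have the same number of solutions. In that case the residual can be driven along a straight line to an optimal value from any starting point, as in linear least squares. The paths constructed here are finite, but we give no polynomial bound on their number of pieces. Since the class contains all matrices with positive principal minors, a polynomial algorithm for it would solve the $P$-matrix LCP. Whether the two problems are polynomially equivalent remains open.
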